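# When Optimism Is Not Enough: The Assumptions That Make Inductive Learning Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

No inductive learning rule is universally consistent under every process that admits universal learning (Hanneke, 2021). Generalizing from a training sample therefore requires a further assumption. Many sufficient ones are known, and this work gives one that is also necessary.

We model an assumption on dependence as an arbitrary family of hidden processes, observed through an unknown memoryless channel. One rule can be consistent under the whole family, together with the elementary finite-state processes, if and only if the family has a *schedule*: a single sequence of sample sizes $N_k$ by which the frequencies of any $2^k$ cells become reliable. We prove this for function learning under non-stationary processes with rare outliers, and for Bayes consistency under stationary ergodic processes. Consequently, every such rule, however it selects its model, is matched by one whose complexity grows on a fixed timetable.

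The criterion yields an optimistically universal inductive rule for Markov processes, and shows that there is none for Gaussian processes. We also answer Hanneke's Open Problem 6 in the negative: with independent noise, no self-adaptive classification rule is optimistically universal.

## 1. Introduction

A learner that stops training at time $n$ can succeed only if the first $n$ observations say something about the rest. Learning theory usually secures this by assuming independence, or mixing at a specified rate. Hanneke (2021) proposed to assume only that learning is possible under the process at hand, and called a rule *optimistically universal* if it needs nothing more. Such rules exist if the learner keeps adapting to unlabeled test points (the *self-adaptive* setting), or keeps receiving labels (Blanchard, 2022). In the *inductive* setting, where the predictor is frozen after training, Hanneke proved that none exists.

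In the most common setting, then, something more must be assumed. We ask what it is.

> **Under which assumptions on the dependence in the data is there a single universally consistent inductive learning rule?**

Assumptions about dependence have a feature in common. If a process is independent, mixing or ergodic, it stays so when each observation is re-encoded or corrupted by fresh noise. We take this as the definition. An assumption is any family of hidden *sources*, and the learner must succeed however a source is observed.

The answer resembles the uniform boundedness principle. Consistency is purely asymptotic, but a rule that is consistent under a family forces all of its members to share a rate. The rule determines sample sizes $N_1,N_2,\ldots$ such that, for every source in the family and all large $k$, the first $N_k$ observations are representative for any partition into $2^k$ cells. Conversely, such a sequence is all that a very simple rule needs to know.

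Our lower bounds ask one thing of the learner beyond consistency under the family. It must also be consistent under finite-state sources, where counting suffices. In the stationary setting, it may instead ignore the order of the training sample, as the classical methods do. We do not characterize rules with neither property. The result on self-adaptive learning has no such restriction.

### 1.1 Formal Definitions

Let $\mathcal X=\{0,1\}^{\mathbb N}$, with uniform measure $\lambda$. Every uncountable Polish space is Borel isomorphic to $\mathcal X$, so the results hold on all such spaces. Labels are binary and the loss is the 0-1 loss. Let $\mathcal F_j$ be the set of the $2^{2^j}$ classifiers that depend only on the first $j$ bits, and put $h(j)=j2^{2^j}$.

For a process $\mathbb Z=(Z_t)$ and a function or set $g$, write
$$\mu^{\mathbb Z}_n(g)=\frac1n\sum_{t\le n}g(Z_t),\qquad \hat\mu_{\mathbb Z}(g)=\limsup_{n\to\infty}\mu_n^{\mathbb Z}(g).$$

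An inductive rule maps $n$ labeled points measurably to a classifier $\hat f_n$, possibly using independent randomness. It is *strongly universally consistent* under $\mathbb X$ if, for every measurable target $f^\star$, training on the labels $f^\star(X_t)$ gives $\hat\mu_{\mathbb X}(\hat f_n\ne f^\star)\to0$ a.s. By Hanneke (2021, Theorem 7), such a rule exists for a given $\mathbb X$ exactly when the following holds.

**Condition 1.** $\mathbb E\,\hat\mu_{\mathbb X}(A_i)\to0$ whenever $A_i\downarrow\emptyset$.

**Definition 1.** A *source* is a process $\mathbb Z$ on a standard Borel space. Let $U_1,U_2,\ldots$ be i.i.d. uniform on $[0,1]$ and independent of $\mathbb Z$.

- A *view* of $\mathbb Z$ is a process $X_t=\varphi(Z_t,U_t)$, with $\varphi$ measurable.
- A *labeled view* is a process $(X_t,Y_t)=\varphi(Z_t,U_t)$.
- A *contaminated view* is any process that a.s. agrees with a view outside a set of times of density zero.

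**Definition 2.** A rule *handles* a source if it is strongly universally consistent under every contaminated view of it. A source is *elementary* if it has finitely many states, each with positive lower frequency a.s.

**Definition 3.** A rule is *weakly* (*strongly*) *Bayes consistent* under a stationary ergodic source if, for every labeled view, $R(\hat f_n)\to\inf_fR(f)$ in probability (a.s.). Here $R(f)=\mathbb P(f(X_1)\neq Y_1)$ for fixed $f$. A rule is *standard* if it is invariant under permutations of the training pairs, or if it is weakly Bayes consistent under every finite-state stationary ergodic source.

A *schedule* is a nondecreasing sequence of integers $N_k\ge k$. A *partition sequence* consists of deterministic measurable partitions $\Pi_k$ of the state space of a source, with $|\Pi_k|\le2^k$. They need not be nested.

A schedule defines two rules. Let $j=j_n$ be largest with $N_{h(j)}\le n$; the output is arbitrary if there is no such $j$. The *scheduled histogram* minimizes the training error over $\mathcal F_j$, with a fixed order for ties. The *scheduled prefix rule* is Hanneke's inductive rule with deterministic tuning:
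$$\hat f_n=\operatorname*{argmin}_{f\in\mathcal F_j}\ \max_{h(j)\le s\le n}\ \frac1s\sum_{t\le s}\mathbb 1[f(X_t)\ne Y_t].$$

### 1.2 Summary of the Main Results

We begin with arbitrary sources. Given a source, a schedule and a partition sequence, define
$$\omega_k(\delta)=\max\Big\{\hat\mu_{\mathbb Z}(B):\ B\in\sigma(\Pi_k),\ \max_{k\le s\le N_k}\mu_s^{\mathbb Z}(B)\le\delta\Big\}.$$
This is the largest long-run frequency of a union of cells that has looked rare up to time $N_k$.

**Condition 2.** There is a schedule such that, for every source in the family $\mathcal A$ and every partition sequence,
$$\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ \omega_k(\delta)=0\quad\text{(a.s.)}.$$

**Theorem 4.** *For any family $\mathcal A$ of sources, the following are equivalent.*

- *$\mathcal A$ satisfies Condition 2.*
- *Some rule handles every source in $\mathcal A$ and every elementary source.*
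- *Some scheduled prefix rule does so.*

We next allow noisy responses, and no longer require tolerance of contamination. For a stationary source with marginal $\mu$, let
$$\Delta_n(\Pi)=\max_{B\in\sigma(\Pi)}\big(\mu(B)-\mu_n^{\mathbb Z}(B)\big).$$
This is the total variation distance between the empirical and true distributions of the cells.

**Condition 3.** There is a schedule such that, for every source in $\mathcal A$ and every partition sequence,
$$\sup_{n\ge N_k}\Delta_n(\Pi_k)\to0$$
in probability (*weak form*) or almost surely (*strong form*).

**Theorem 5.** *For any nonempty family $\mathcal A$ of stationary ergodic sources, the following are equivalent, reading either "weak" throughout or "strong" throughout.*

- *$\mathcal A$ satisfies Condition 3.*
- *Some permutation-invariant rule is Bayes consistent under every source in $\mathcal A$.*
- *Some rule is Bayes consistent under every source in $\mathcal A$ and every finite-state stationary ergodic source.*
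- *Some scheduled histogram is Bayes consistent under every source in $\mathcal A$.*

Applying these theorems to the family of all sources on which a given rule succeeds yields a complete class theorem.

**Corollary 6.** *For every rule that handles the elementary sources, some scheduled prefix rule handles every source that it handles. For every standard rule, some scheduled histogram is weakly (strongly) Bayes consistent under every source under which it is.*

Thus cross-validation, estimation of mixing coefficients and similar devices achieve no consistency guarantee of this kind that a fixed timetable does not. It also follows that a countable union of families satisfying one of the conditions is again learnable: take $N_k=\max_{i\le k}N_k^{(i)}$.

For one source at a time, the criterion involves only pairs of observations.

**Condition 4.**
$$\bar\alpha_n:=\sup_{A,B}\Big|\frac1n\sum_{t=1}^n\mathbb P(Z_0\in A,Z_t\in B)-\mu(A)\mu(B)\Big|\to0 .$$

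**Theorem 7.** *A stationary ergodic source admits a weakly Bayes consistent standard rule if and only if it satisfies Condition 4. In that case it also admits a strongly Bayes consistent one.*

One can now ask whether a single rule succeeds under all such sources in a given class.

**Theorem 8.** *One scheduled histogram is weakly Bayes consistent under every stationary ergodic Markov source under which any standard rule is.*

**Theorem 9.** *Every source in the following two classes satisfies Condition 4, but neither class satisfies Condition 2 or weak Condition 3.*

- *Stationary ergodic real Gaussian sources.*
- *Stationary ergodic sources for which the law of $(Z_0,Z_t)$ tends to $\mu\times\mu$ in total variation.*

Without noise, access to test points removes the need for a schedule (Hanneke, 2021, Theorem 5). Open Problem 6 of that work asks whether self-adaptive learning remains optimistically universal, for every bounded separable near-metric loss, under independent and possibly time-varying noise.

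**Theorem 10.** *For binary classification on an uncountable Polish space, no self-adaptive rule is optimistically universal with independent noise.*

### 1.3 Related Work

Stone (1977) established universal consistency for i.i.d. data. Steinwart, Hush and Scovel (2009) obtained it for processes obeying a law of large numbers, with tuning that depends on the process. They obtained fixed tuning under a pairwise mixing condition with a rate. The second class in Theorem 9 shows that, for standard rules, such a rate cannot simply be dropped. Views of elementary sources are essentially the conditionally i.i.d. processes of Ryabko (2006). Our sufficiency proofs are routine variants of arguments in this literature.

The contribution lies in the converses. Adams and Nobel (1998) and Nobel (1999) proved impossibility under the class of all stationary ergodic processes. Hanneke (2021, Theorem 6) did so under Condition 1. The classification results of Nobel and Hanneke both follow from Theorems 4, 5 and 9.

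From these works we take the idea of fooling a rule in stages. Their adversary builds a new source, and can wait at each stage for as long as the rule needs. Ours must work with a given source, so each stage needs a deadline fixed in advance. One of our arguments for this is the compactness principle behind metastable convergence (Tao, 2008).

For online learning, Blanchard (2022), Blanchard and Jaillet (2023) and Hanneke and Wang (2024) develop the optimistic theory. Blanchard, Shetty and Rakhlin (2026) characterize learnability under families of distributional constraints. Blanchard, Hanneke and Jaillet (2023) show that optimistic universality fails for contextual bandits with adversarial rewards. Section 6 borrows their device, also used by Hanneke, of freezing part of a random process.

## 2. Basic Lemmas

The first lemma removes the channel noise.

**Lemma 11.** *Let $\mathcal G_j$ consist of at most $2^{2^j}$ measurable functions $g(z,u)\in[0,1]$, and let $\bar g(z)=\mathbb E g(z,U_1)$. For any source, almost surely,*
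$$\sup_{n\ge h(j)}\ \max_{g\in\mathcal G_j}\ \Big|\frac1n\sum_{t\le n}g(Z_t,U_t)-\mu^{\mathbb Z}_n(\bar g)\Big|\to0 .$$

**Proof.** Apply Hoeffding's inequality conditionally on $\mathbb Z$, with deviation $1/j$. The failure probabilities sum to at most $\sum_j2^{2^j}\sum_{n\ge h(j)}2e^{-2n/j^2}<\infty$. ∎

The second is a filling argument in the style of Katznelson and Weiss (1982).

**Lemma 12.** *Let $\mathbb Z$ be stationary, and put $D_k=\min_{n\le N_k}\Delta_n(\Pi_k)$. If $D_k\to0$ in probability (a.s.), then $\sup_{n\ge kN_k}\Delta_n(\Pi_k)\to0$ in probability (a.s.).*

**Proof.** Fix $\varepsilon>0$ and a set $I$ of indices. Let $G=\{D_k>\varepsilon\text{ for some }k\in I\}$. With $T$ the shift, let $M=\sup_n\frac1n\sum_{t<n}\mathbb 1_G\circ T^t$.

For $k\in I$, cover the times $1,\ldots,n$ from left to right. If the path starting at the current time is outside $G$, take a block of length at most $N_k$ with discrepancy at most $\varepsilon$. Otherwise take a single time. Fewer than $N_k$ times lie in a final incomplete block. By convexity,
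$$\Delta_n(\Pi_k)\le\varepsilon+M+N_k/n .$$
The maximal ergodic inequality gives $\mathbb P(M>\varepsilon)\le\mathbb P(G)/\varepsilon$. Take $I=\{k\}$ for the first claim, and $I=\{k\ge K\}$ with $K\to\infty$ for the second. ∎

The third lemma lets a single point carry infinitely many messages, of which the later ones are invisible in a small sample.

Given $1=N_0<N_1<\cdots$, let $l_k$ be the least integer with $(2N_{k-1})^22^{-l_k}\le4^{-k}$, and put
$$d_k=\sum_{j\le k}(l_j+j+1).$$
Note that $d_k$ depends only on $N_0,\ldots,N_{k-1}$, so $N_k$ may be chosen after $d_k$.

Let $\rho_j:\{0,1\}^{l_j}\to\{0,1\}^{j+1}$ be independent uniformly random functions, called *masks*. To *encode* messages $w_j\in\{0,1\}^{j+1}$, $j\ge1$, draw fresh uniform *keys* $\kappa_j\in\{0,1\}^{l_j}$ and concatenate the blocks
$$\big(\kappa_j,\ w_j\oplus\rho_j(\kappa_j)\big).$$
Given the masks, every point of $\mathcal X$ decodes to a sequence of messages. Its first $d_k$ bits determine the first $k$ messages.

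**Lemma 13.** *Encode at most $2N_k$ message sequences with the same masks. Let $\mathcal G$ be a $\sigma$-field that determines the messages and is independent of the masks and keys of index $j>k$. Given $\mathcal G$, the bits after position $d_k$ of the encoded points are within total variation distance $4^{-k}$ of independent fair bits.*

**Proof.** If, for each $j>k$, the points have distinct $j$th keys, then the mask values used are independent and uniform. This fails with probability at most $\sum_{j>k}(2N_k)^22^{-l_j}\le4^{-k}$. ∎

Below we name the cells of $\Pi_k$ by $k$-bit strings. To *complete* a finite word is to append fresh fair bits to it.

## 3. Condition 2 is Necessary and Sufficient for Function Learning

This section proves Theorem 4. An elementary source satisfies Condition 2 with every schedule, since a.s. $\omega_k(\delta)=0$ for small $\delta$ and large $k$. The theorem therefore follows from Lemmas 14 and 16.

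### 3.1 Sufficiency

**Lemma 14.** *If a source satisfies Condition 2 with a given schedule, then the corresponding prefix rule handles it.*

**Proof.** We first check Condition 1 for the source. Given $A_i\downarrow\emptyset$, choose $i(k)$ so that $Z_1,\ldots,Z_{N_k}$ meet $A_{i(k)}$ with probability at most $2^{-k}$. Let $\Pi_k$ be generated by $A_{i(k)}$. Then a.s. $\hat\mu_{\mathbb Z}(A_{i(k)})\le\omega_k(0)$ for large $k$, and $\omega_k(0)\to0$.

Let $\mathbb X$ be a contaminated view with channel $\varphi$, and write $g_A(z)=\mathbb P(\varphi(z,U_1)\in A)$. By Lemma 11, for each $A$ and $\varepsilon>0$,
$$\hat\mu_{\mathbb X}(A)=\hat\mu_{\mathbb Z}(g_A)\le\varepsilon+\hat\mu_{\mathbb Z}(g_A>\varepsilon)\quad\text{(a.s.)}.\tag{1}$$
Hence $\mathbb X$ also satisfies Condition 1.

Under Condition 1, finite unions of basic open sets approximate every measurable set in $\mathbb E\hat\mu_{\mathbb X}(\cdot\,\triangle\,\cdot)$ (Hanneke, 2021, Lemma 23 and its proof). So, for any target $f^\star$,
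$$a_j:=\min_{f\in\mathcal F_j}\ \sup_{s\ge h(j)}\mu_s^{\mathbb X}(f\ne f^\star)\to0\quad\text{(a.s.)}.$$
Let $f_j$ attain the minimum. Put $j=j_n$ and $E_n=\{\hat f_n\ne f_j\}$. By the definition of the rule,
$$\mu_s^{\mathbb X}(E_n)\le2a_j\qquad\text{for }h(j)\le s\le N_{h(j)}.$$
By Lemma 11, and because the contamination has density zero, $\mu_s^{\mathbb Z}(g_{E_n})\to0$ uniformly over these $s$. The same then holds for $\mu_s^{\mathbb Z}(g_{E_n}>\varepsilon)$.

Let $\Pi_{h(j)}$ be generated by the sets $\{g_A>\varepsilon\}$, where $A$ ranges over sets that depend on the first $j$ bits. It has at most $2^{h(j)}$ cells. Condition 2 gives $\hat\mu_{\mathbb Z}(g_{E_n}>\varepsilon)\to0$. Since $E_n$ ranges over a countable family, (1) yields
$$\limsup_n\hat\mu_{\mathbb X}(\hat f_n\ne f^\star)\le\limsup_n\big(a_{j_n}+\hat\mu_{\mathbb X}(E_n)\big)\le\varepsilon\quad\text{(a.s.)}.$$
Let $\varepsilon\downarrow0$ along a sequence. ∎

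### 3.2 Necessity

We first show that a rule cannot postpone believing its data indefinitely.

Fix integers $d,k,n_0$, and list $\{0,1\}^d$ as $v_0,\ldots,v_{2^d-1}$. An *instance* consists of:

- a set $C\subseteq\{0,1\}^d$, also regarded as a subset of $\mathcal X$;
- words $w_1,w_2,\ldots\in\{0,1\}^d$, with $w_{ik}=v_{i\bmod2^d}$ whenever $ik>n_0$;
- labels $y_t$, arbitrary for $t\le n_0$ and equal to $\mathbb 1_C(w_t)$ afterwards.

Train the rule on the completed words with these labels, and put $e_n=\mathbb E\lambda(\hat f_n\ne\mathbb 1_C)$.

**Lemma 15.** *Suppose a rule handles the elementary sources. For all $d,k,n_0$ and $\eta>0$, there is $N$ such that every instance has $e_n<\eta$ for some $n\in(n_0,N]$.*

**Proof.** Fix an instance and condition on the first $n_0$ completed points, which are a.s. distinct. The resulting process is a contaminated view of the elementary source $(w_t)$. Almost surely, its labels are those of the target obtained by changing $\mathbb 1_C$ at these $n_0$ points.

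By the strong law along the multiples of $k$, the long-run loss of $\hat f_n$ is at least $\lambda(\hat f_n\neq\mathbb 1_C)/k$. Consistency and bounded convergence give $e_n\to0$.

The instances form a compact space in the product topology, and $e_n$ depends on finitely many coordinates. The open sets $\{e_n<\eta\}$, $n>n_0$, therefore have a finite subcover. ∎

**Lemma 16.** *Suppose a rule handles the elementary sources. Then the family of all sources that it handles satisfies Condition 2.*

**Proof.** Inductively, take $N_k\ge2N_{k-1}$ from Lemma 15, with $d=d_k$, $n_0=N_{k-1}$ and $\eta=4^{-k}2^{-d_k}$. This schedule depends only on the rule. Suppose that $\mathbb Z$ and $(\Pi_k)$ violate Condition 2 with it. We construct a contaminated view on which the rule fails.

*The rare sets.* There are $\varepsilon>0$ and an event $F$ of positive probability on which $\limsup_k\omega_k(\delta)>\varepsilon$ for every $\delta>0$. Choose $0=K_1<K_2<\cdots$ with
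$$\mathbb P\big(F,\ \omega_k(1/i)\le\varepsilon\text{ for all }K_i<k\le K_{i+1}\big)\le2^{-i},$$
and put $\delta_k=1/i$ on the $i$th range. Then $\delta_k\to0$, and a.s. on $F$ we have $\omega_k(\delta_k)>\varepsilon$ infinitely often. Let $B_k$ be the first set attaining $\omega_k(\delta_k)$. It is a measurable function of $\mathbb Z$.

*The view and the target.* Let $X_t$ encode the messages
$$(\text{name of the cell of }\Pi_j\text{ containing }Z_t,\ 0),\qquad j\ge1.$$
For fixed masks this is a view. Let $f^\star(x)$ be the limit superior of the last bits of the messages decoded from $x$, so that $f^\star(X_t)=0$. Let $C_k\subseteq\{0,1\}^{d_k}$ consist of the words whose $k$th message names a cell of $B_k$.

*The contamination.* For $N_{k-1}<t\le N_k$, define a label $Y_t$ as follows.

- If $k$ does not divide $t$, put $Y_t=\mathbb 1_{B_k}(Z_t)$.
- If $k$ divides $t$, let $v$ be the word prescribed at time $t$ in an instance with $d=d_k$, and put $Y_t=\mathbb 1_{C_k}(v)$.

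Obtain $X'_t$ from $X_t$ by changing the last bit of every message to $Y_t$. In the second case, also replace its first $d_k$ bits by $v$. Let $X_1'=X_1$ and $Y_1=0$. Then $f^\star(X'_t)=Y_t$ for all $t$.

For $N_{k-1}<T\le N_k$, the number of changes up to time $T$ is at most
$$\sum_{j\le k}(\delta_j+1/j)\min(T,N_j)=o(T).$$
So, for fixed masks, $\mathbb X'$ is a contaminated view.

*The loss.* Let $\mathcal G$ be generated by $\mathbb Z$ and the masks and keys of index at most $k$. The first $d_k$ bits of $X'_1,\ldots,X'_{N_k}$, their labels and the set $C_k$ form the beginning of a $\mathcal G$-measurable instance. Let $\tau_k\in(N_{k-1},N_k]$ be the first time that Lemma 15 provides for it.

Fix $t>N_k$ and apply Lemma 13 to these $N_k$ points together with $X_t$. This gives
$$\mathbb P\big(\hat f_{\tau_k}(X_t)\ne\mathbb 1_{B_k}(Z_t)\,\big|\,\mathcal G\big)\le2^{d_k}\eta+4^{-k}=2\cdot4^{-k}.$$
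Choose $\sigma(\mathbb Z)$-measurable times $T_i\to\infty$ with $\mu^{\mathbb Z}_{T_i}(B_k)\to\hat\mu_{\mathbb Z}(B_k)$, and set
$$\zeta_k=\liminf_i\frac1{T_i}\sum_{t\le T_i}\mathbb 1\big[\hat f_{\tau_k}(X_t)\ne\mathbb 1_{B_k}(Z_t)\big].$$
By Fatou's lemma $\mathbb E\zeta_k\le2\cdot4^{-k}$, so $\zeta_k\to0$ a.s. Finally,
$$\hat\mu_{\mathbb X'}(\hat f_{\tau_k}\ne f^\star)=\hat\mu_{\mathbb X}(\hat f_{\tau_k}=1)\ge\omega_k(\delta_k)-\zeta_k .$$
On $F$ this does not tend to zero. By Fubini's theorem, the rule fails with positive probability for some fixed choice of masks. ∎

## 4. Noisy Responses

This section proves Theorem 5. By the ergodic theorem, finite-state stationary ergodic sources satisfy strong Condition 3 with every schedule. Scheduled histograms are permutation-invariant. It therefore suffices to prove Lemmas 17 and 19.

### 4.1 Sufficiency

**Lemma 17.** *If a source satisfies weak (strong) Condition 3 with a given schedule, then the corresponding histogram is weakly (strongly) Bayes consistent under it.*

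**Proof.** Let $\mathcal G_j$ be as in Lemma 11. Partition the states by the values of $\lfloor j\bar g\rfloor$, $g\in\mathcal G_j$. This gives a partition $\Pi_{h(j)}$ with at most $2^{h(j)}$ cells, and
$$|\mu_n^{\mathbb Z}(\bar g)-\mu(\bar g)|\le1/j+\Delta_n(\Pi_{h(j)}).$$
Together with Lemma 11, this shows that
$$\sup_{n\ge N_{h(j)}}\ \max_{g\in\mathcal G_j}\ \Big|\frac1n\sum_{t\le n}g(Z_t,U_t)-\mu(\bar g)\Big|\to0\tag{2}$$
in the appropriate sense. Take $\mathcal G_j$ to be the losses of the classifiers in $\mathcal F_j$. Then $R(\hat f_n)-\min_{\mathcal F_{j_n}}R\to0$. Since finite unions of cylinders are dense in measure, $\min_{\mathcal F_j}R\to\inf_fR(f)$. ∎

The convergence (2) holds for any classes of this size. It also gives, for example, $L^1$-consistent histogram density estimates on $[0,1]$. By Theorem 5, an assumption that permits classification by a standard rule therefore permits density estimation too.

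### 4.2 Necessity

Let $\Sigma=\{0,1\}^d\times\{0,1\}$. For $w\in\Sigma^n$, let $Q_w$ be the law of a uniformly chosen letter of $w$, with its word completed. Let $r(w)$ be the expected excess risk under $Q_w$ of the rule trained on a completion of $w$.

To *$\theta$-perturb* a $\Sigma$-valued process, draw one probability vector $p$ uniformly from the simplex on $\Sigma$. Then replace each letter independently, with probability $\theta$, by a draw from $p$.

**Lemma 18.** *Suppose a standard rule is weakly Bayes consistent under at least one source. For all $d,n_0$ and $\theta,\eta\in(0,1)$, there is $N$ with the following property. If $\tilde W$ is the $\theta$-perturbation of any stationary $\Sigma$-valued process, then $\mathbb E\,r(\tilde W_{1:n})<\eta$ for some deterministic $n\in[n_0,N]$.*

**Proof.** Excess risks under two distributions differ by at most twice their total variation distance. So, by the ergodic theorem,
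$$\mathbb E\,r(W_{1:n})\to0\tag{3}$$
whenever $W$ is stationary ergodic and the rule is consistent on its completion.

Suppose first that the rule is consistent under all finite-state stationary ergodic sources. By the ergodic decomposition, (3) holds for every stationary $W$. The stationary laws on $\Sigma^{\mathbb N}$ form a weakly compact set, on which $\mathbb E\,r(W_{1:n})$ is continuous. A finite subcover gives $N$. This suffices because $\tilde W$ is stationary.

Suppose instead that the rule is permutation-invariant. Then $r(w)$ depends only on the vector of letter counts, which we call the type of $w$. I.i.d. data are a labeled view of every source, so (3) holds for i.i.d. $W$.

Let $s=|\Sigma|$. If $p$ is uniform on the simplex, the type of $m$ draws from $p$ is uniform on the $\binom{m+s-1}{s-1}$ possibilities. Integrating (3) over $p$ shows that the average $\bar r_n$ of $r$ over all types of length $n$ tends to zero.

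Condition on the unperturbed process, and on the set of $m$ replaced positions among the first $n$. The type of $\tilde W_{1:n}$ is then uniform on a set of $\binom{m+s-1}{s-1}$ types. If $m\ge\theta n/2$, then
$$\binom{n+s-1}{s-1}\Big/\binom{m+s-1}{s-1}=\prod_{i=1}^{s-1}\frac{n+i}{m+i}\le(2/\theta)^s .$$
Hence $\mathbb E\,r(\tilde W_{1:n})\le\mathbb P(m<\theta n/2)+(2/\theta)^s\bar r_n$. This bound tends to zero and does not depend on the process. ∎

**Lemma 19.** *The family of sources under which a standard rule is weakly (strongly) Bayes consistent satisfies weak (strong) Condition 3.*

**Proof.** Assume the family is nonempty. Put $\theta_k=4^{-k}/N_{k-1}$. Inductively take $N_k>N_{k-1}$ from Lemma 18, with
$$d=d_k,\qquad n_0=16^k2^{d_k},\qquad\theta=\theta_k,\qquad\eta=4^{-k}.$$
Fix a source in the family and a partition sequence. By Lemma 12, it is enough to show that $D_k\to0$. Fix $\varepsilon\in(0,1/4)$, and choose $K$ with $\sum_{k\ge K}\theta_k\le\varepsilon^2$.

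*The view.* Draw the masks, and draw independent uniform vectors $p_k$ from the simplices on $\{0,1\}^{d_k}\times\{0,1\}$. At each time $t$, proceed as follows.

1. Draw $S_t\in\{0,1\}$ with mean $\frac12+\varepsilon$. Let $Z_t'=Z_t$ if $S_t=1$, and otherwise draw $Z'_t$ afresh from $\mu$.
2. Let $X_t^\circ$ encode the names of the cells containing $Z'_t$, each padded with a zero. Start with the pair $(X_t^\circ,S_t)$.
3. For $k=K,K+1,\ldots$ in turn, with probability $\theta_k$ overwrite the first $d_k$ bits and the label by a draw from $p_k$.

There are a.s. finitely many overwrites at each time. For fixed masks and $(p_k)$, the resulting pairs form a labeled view.

Let $\nu$ be the law of $X_t^\circ$ given the masks. Given the masks, $X^\circ_t$ is independent of $S_t$, because $Z'_t$ has law $\mu$ in either case. The overwrites change the law of the pair by at most $\varepsilon^2$ in total variation. Comparing any classifier $f$ with the constant $1$, we get
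$$R(f)-\inf R\ \ge\ 2\varepsilon\,\nu(f=0)-2\varepsilon^2 .\tag{4}$$
We will show that a large discrepancy forces the rule to predict $0$ on a large set.

*An ideal sample.* Fix $k\ge K$. Let $\tilde W_t$ consist of the first $d_k$ bits and the label, just after round $k$ of step 3. Unconditionally, $\tilde W$ is the $\theta_k$-perturbation of a stationary process. Let $n=n_k\le N_k$ be the time given by Lemma 18.

Let $Q=Q_{\tilde W_{1:n}}$, and let $\bar f$ be the output of the rule on a completion of $\tilde W_{1:n}$. Let $\bar\nu$ agree with $\nu$ on the first $d_k$ bits and have independent fair bits afterwards. We write $\approx$ and $\gtrsim$ for relations that hold up to an error with expected absolute value $O(4^{-k})$.

Draw $n$ further test points from $\nu$. With probability at least $1-4^{-k}$, none of the $n$ training pairs is overwritten in a round after $k$. By Lemma 13, we can couple the real training and test points with their completed versions so that all coincide with probability at least $1-2\cdot4^{-k}$. The coupling keeps $\mathbb Z$, $\tilde W$, the first $k$ masks and the rule's randomness fixed.

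In each experiment, the fraction of test points classified as $0$ estimates the corresponding probability with standard deviation at most $n^{-1/2}\le4^{-k}$. Therefore
$$\nu(\hat f_n=0)\approx\bar\nu(\bar f=0).\tag{5}$$

*The discrepancy.* Let $B\in\sigma(\Pi_k)$ attain $\Delta_n(\Pi_k)$. Let $C$ be the set of points whose $k$th message names a cell of $B$, so that $\bar\nu(C)=\mu(B)$.

Under $Q$, the risk of $\bar f$ is at least $Q(Y=0)-Q(\bar f=0,Y=0)$. The classifier that equals $0$ exactly on $C$ has risk $Q(Y=0)-Q(C,0)+Q(C,1)$. By the choice of $n$,
$$Q(\bar f=0,Y=0)\gtrsim Q(C,0)-Q(C,1).\tag{6}$$

Define $Q^\circ$ in the same way as $Q$, but from the pairs $(X^\circ_t,S_t)$. We use three estimates.

- The total variation distance between $Q$ and $Q^\circ$ is at most the fraction of overwritten pairs. This is at most $\varepsilon^2$ plus an error of expectation at most $n^{-1/2}$.
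- Given the masks, the points with $S_t=0$ are independent draws from $\nu$. Hence $\mathbb E\|Q^\circ(\cdot,0)-(\frac12-\varepsilon)\bar\nu\|_1\le\sqrt{2^{d_k}/n}\le4^{-k}$.
- The $S_t$ are independent of $\mathbb Z$. Hence $Q^\circ(C,1)=\frac1n\sum_{t\le n}S_t\mathbb 1_B(Z_t)\approx(\frac12+\varepsilon)\mu_n^{\mathbb Z}(B)$.

Substituting these in (6) gives
$$\tfrac12\bar\nu(\bar f=0)\ \gtrsim\ \tfrac12\Delta_n(\Pi_k)-2\varepsilon-3\varepsilon^2 .$$
With (4) and (5), we conclude that
$$D_k\le\Delta_{n_k}(\Pi_k)\le7\varepsilon+\frac{R(\hat f_{n_k})-\inf R}{2\varepsilon}+\zeta_k,\qquad\mathbb E|\zeta_k|=O(4^{-k}).$$

The last term tends to zero a.s. The middle term tends to zero in probability (a.s.) for every value of the masks and $(p_k)$, hence also unconditionally. Since $D_k$ does not depend on $\varepsilon$, the proof is complete. ∎

## 5. Optimistically Universal Inductive Learning

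### 5.1 A Single Source

**Proof of Theorem 7.** Put $b_n=\sup_A\mathbb E|\mu_n^{\mathbb Z}(A)-\mu(A)|$.

Suppose a standard rule is weakly Bayes consistent, so that weak Condition 3 holds. Then $b_n\to0$. Otherwise there would be times $n_k\ge N_k$ and two-cell partitions $\Pi_k$ with $\mathbb E\Delta_{n_k}(\Pi_k)$ bounded away from zero. Since $\bar\alpha_n\le b_n$, Condition 4 follows.

Conversely, expanding the variance gives
$$b_n^2\le\frac1n+\frac2{n^2}\sum_{g<n}g\,\bar\alpha_g ,$$
which tends to zero under Condition 4. Choose a schedule with $b_{N_k}\le4^{-k}$. Then $\mathbb E\Delta_{N_k}(\Pi_k)\le2^{-k}$ for every partition sequence. By the Borel–Cantelli lemma and Lemma 12, strong Condition 3 holds. ∎

### 5.2 Existence for Markov Sources

For Markov chains, Condition 4 is the Cesàro form of strong mixing studied by Rosenblatt (1972). We show that it supplies a schedule, however slowly $\bar\alpha_n$ decays.

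We use Grothendieck's inequality (Pisier, 2012, Theorem 1.1). It says that a real bilinear form bounded by $c$ on $[-1,1]$-valued inputs is bounded by $K_Gc$ on inputs in the unit ball of a Hilbert space, with products replaced by inner products. Here $K_G<2$. Its use with mixing coefficients goes back to Dehling and Philipp (1982).

**Proof of Theorem 8.** By Theorem 7, we may assume Condition 4. Extend the chain to all integer times, and fix $\Pi_k$. For $L=2^i$, let $H^t$ be the empirical distribution of the cells at times $t,\ldots,t+L-1$. Let $H^-=H^{1-L}$.

The expected entropy $e_i$ of $H^1$ lies in $[0,k]$. A block of length $2L$ averages two adjacent blocks of length $L$. So stationarity and Pinsker's inequality give
$$e_{i+1}-e_i\ge\tfrac12\,\mathbb E\,\mathrm{TV}(H^-,H^1)^2 .$$
Hence some $i\in[k,k+k^2)$ has $\mathbb E\,\mathrm{TV}(H^-,H^1)\le\sqrt{2/k}$. Fix this $i$.

For probability vectors $p,q$,
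$$\mathrm{TV}(p,q)^2\le\|\sqrt p-\sqrt q\|_2^2\le2\,\mathrm{TV}(p,q).$$
Also $\mathrm{TV}(H^t,H^1)\le g2^{-k}$ for $1\le t\le g$. Therefore
$$\frac1g\sum_{t\le g}\mathbb E\big\langle\sqrt{H^-},\sqrt{H^t}\big\rangle\ge1-\sqrt{2/k}-g2^{-k}.$$

Let $u(z)=\mathbb E[\sqrt{H^-}\mid Z_0=z]$ and $v(z)=\mathbb E[\sqrt{H^1}\mid Z_1=z]$. By the Markov property, the $t$th summand above equals $\mathbb E\langle u(Z_0),v(Z_t)\rangle$.

The averaged covariance of functions of $Z_0$ and $Z_t$ is bounded by $4\bar\alpha_g$ on $[-1,1]$-valued functions. By Grothendieck's inequality, the left side above is thus within $8\bar\alpha_g$ of $\|\mathbb E\sqrt{H^1}\|_2^2$.

Let $H'$ be an independent copy of $H^1$. By Jensen's inequality,
$$\big(\mathbb E\Delta_L(\Pi_k)\big)^2\le\mathbb E\big\|\sqrt{H^1}-\sqrt{H'}\big\|_2^2\le2\big(\sqrt{2/k}+g2^{-k}+8\bar\alpha_g\big).$$
Let $k\to\infty$ and then $g\to\infty$. By Lemma 12, weak Condition 3 holds with the schedule $k2^{k+k^2}$, which does not depend on the chain. ∎

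### 5.3 Nonexistence for Gaussian and Pairwise Mixing Sources

**Proof of Theorem 9.** A stationary Gaussian source is ergodic exactly when its spectral measure has no atoms (Maruyama, 1949). By Wiener's lemma, its correlations $c(t)$ then satisfy $\frac1n\sum_{t\le n}|c(t)|\to0$. The maximal correlation of a Gaussian pair is $|c(t)|$, so Condition 4 holds. For the second class, Condition 4 is immediate.

Fix a schedule. In each class we find a source and partitions such that, almost surely, for all large $k$ in a fixed subsequence, cells of total mass at least $1/2$ are unvisited at time $N_k$. This violates both conditions.

*Gaussian sources.* Take powers of two with $q_1=4$ and $q_{i+1}\ge4q_i$. Let $\Theta=\sum_i\xi_i/q_i$, with independent fair bits $\xi_i$, and put $c(t)=\mathbb E\cos(2\pi t\Theta)$. The spectral measure has no atoms.

Define $k_i$ by $2^{k_i}=2q_i$, and let $\Pi_{k_i}$ consist of $2q_i$ intervals of equal Gaussian measure. If $q_i$ divides $t\le N_{k_i}$, then $t\Theta$ is within $2N_{k_i}/q_{i+1}$ of an integer. So $c(t)$ is as close to $1$ as we wish, once $q_{i+1}$ is large.

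Choose $q_{i+1}$ so large that, with probability at least $1-2^{-i}$, any two observations up to time $N_{k_i}$ whose times are congruent modulo $q_i$ lie in the same interval. Then at most half of the intervals are visited.

*Pairwise mixing sources.* Let $Z_t=(Z_t^i)_{i\ge1}$ have independent components. Component $i$ keeps a uniformly random table in $\{0,1\}^{2^i}$, which is redrawn at each step with probability $\beta_i=2^{-i}/N_{i+1}$. It outputs a fresh uniform address and the table entry at that address. The source is ergodic, being an independent product of mixing processes.

Two outputs of component $i$ can be coupled with an independent pair unless they read the same address of the same table. So the law of $(Z_0,Z_t)$ is within $\sum_i2^{-i}(1-\beta_i)^t$ of $\mu\times\mu$, and this tends to zero.

Let $\Pi_{i+1}$ record $Z^i$. With probability at least $1-2^{-i}$, the table does not change by time $N_{i+1}$. Then half of the cells are unvisited. ∎

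## 6. Self-Adaptive Learning with Independent Noise

In this section labels are $\pm1$. A self-adaptive rule trained on $n$ labels predicts $Y_t$, for $t>n$, by a function $\hat Y_{n,t}$ of $X_{1:t}$ and $Y_{1:n}$.

For the 0-1 loss, *independent noise* (Hanneke, 2021, Section 9) means the following. Given $\mathbb X$, the labels are independent, and
$$\mathbb E[Y_t\mid\mathbb X]=a_t(X_t)f^\star(X_t)$$
for some measurable $a_t:\mathcal X\to[0,1]$ and $f^\star:\mathcal X\to\{\pm1\}$. By the martingale strong law, the long-run excess loss over $f^\star$ is a.s.
$$\mathcal L_n=\limsup_{T\to\infty}\frac1T\sum_{n<t\le T}a_t(X_t)\,\mathbb 1[\hat Y_{n,t}\ne f^\star(X_t)].$$
A rule is universally consistent with independent noise under $\mathbb X$ if $\mathcal L_n\to0$ a.s. for all $f^\star$ and $(a_t)$. It is optimistically universal if this holds under every $\mathbb X$ for which it holds for some rule.

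Let $V_{b,i}$ (for $b\in\{0,1\}$ and $i\ge1$) and $\xi_t$ be independent with law $\lambda$. We call $\{V_{b,i}\}_{i\geq1}$ *pool* $b$. Independently at each time $t$, select $X_t=V_{b,i}$ with probability $\pi_{t,i}=2^{-i-1}t^{-1/4}$. Otherwise let $X_t=\xi_t$, and call the time *fresh*. Almost surely, the fresh times have density one.

Let $\mathcal P_b$ consist of the processes obtained from this one by fixing the values of all of pool $1-b$, of finitely many points of pool $b$, and of a finite initial segment of $\mathbb X$. A learner that knows which pool is still random can use it to check the labels. We will see that it cannot do without this knowledge.

**Lemma 20.** *Every process in $\mathcal P_0\cup\mathcal P_1$ admits an inductive rule that is universally consistent with independent noise.*

**Proof.** *The rule.* The rule knows the fixed values. Call any other value a *probe* once it has appeared twice. Almost surely, the probes are exactly the unfixed pool points. Listed in order of second appearance, they are i.i.d. with law $\lambda$, because this order depends only on the selections.

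A probe $v$ becomes *certified with sign $s$* at time $T$ if
$$s\sum_{t\le T:\,X_t=v}Y_t>T^{2/3}.$$
The *panel* of a cylinder of depth $j$ consists of the first $j^2$ probes in it. The cylinder is certified with sign $s$ once at least $2j^2/3$ members of its panel have been. At $x$, the rule predicts a sign of the deepest certified cylinder containing $x$, and predicts $+1$ if there is none.

*Certificates of probes.* Condition on the pool values. For an unfixed $v=V_{b,i}$, the sum above has independent increments in $[-1,1]$, with means $\pi_{t,i}a_t(v)f^\star(v)$ after the initial segment. By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. for all large $T$ and all $i\le T$, the sum is within $T^{2/3}$ of its mean. Also, a.s. for large $T$, no index $i>T$ has been selected by time $T$.

It follows that only finitely many probes are ever certified with the wrong sign. Moreover, let
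$$G=\Big\{x:\ \limsup_T\frac1T\sum_{t\le T}a_t(x)>0\Big\}.$$
For a probe in $G$, the mean has magnitude of order $T^{3/4}$ for infinitely many $T$. So every such probe is eventually certified with the right sign.

*Certificates of cylinders.* By Hoeffding's inequality again, a.s. for all large $j$ and all $2^j$ cylinders of depth $j$, the proportions of the panel in $G$ and in $\{f^\star=1\}$ are within $1/10$ of their conditional $\lambda$-measures.

For $\lambda$-a.e. $x\in G$, the conditional measure of $G\cap\{f^\star=f^\star(x)\}$ in the cylinders containing $x$ tends to $1$. So every sufficiently deep cylinder containing $x$ is eventually certified with sign $f^\star(x)$, and is never certified with the other sign. Thus $\hat f_n\to f^\star$ at $\lambda$-a.e. point of $G$.

*The loss.* Only fresh times contribute to $\mathcal L_n$. The strong law and Fatou's lemma give
$$\mathcal L_n=\limsup_T\int_{\{\hat f_n\ne f^\star\}}\frac1T\sum_{t\le T}a_t\,d\lambda\ \le\ \lambda\big(G\cap\{\hat f_n\ne f^\star\}\big)\to0\quad\text{(a.s.)}.\qquad∎$$

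**Proof of Theorem 10.** Suppose a self-adaptive rule is optimistically universal. By Lemma 20, it is universally consistent under every process in $\mathcal P_0\cup\mathcal P_1$. Let $\Phi_n$ be the upper frequency of the times at which $\hat Y_{n,t}=-1$.

*The model.* Take the process above, with nothing fixed. Put $\gamma_k=2^{-k-3}$ and $m_0=0$. We will choose times $n_k>m_{k-1}+1$ and depths $d_k$, and we put $m_k=n_k^2$.

Let $S_k$ contain each cylinder of depth $d_k$ independently with probability $\gamma_k$, and let $S=\bigcup_kS_k$. Let $f^\star=+1$ on $S$ and on pool 1, and $f^\star=-1$ elsewhere. Define the noise as follows.

- For $m_{k-1}<t\le n_k$, let $a_t=\gamma_k$ on pool 1, and $a_t=\mathbb 1_{S_k}$ elsewhere.
- For $n_k<t\le m_k$, let $a_t\equiv1$.

*Choice of $n_k$ and $d_k$.* Suppose these have been chosen for all smaller indices. Define the $k$th *hybrid* model by making two changes. Set $n_k=\infty$, and for each $j\ge k$ decide membership in $S_j$ by an independent $\gamma_j$-coin for each distinct point.

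In this hybrid, condition on pool 0, on the points and selections up to time $m_{k-1}$, on the coins of all these points, and on $S_1,\ldots,S_{k-1}$. The instance process then belongs to $\mathcal P_1$.

Each later fresh point appears only once, so its label has mean $\gamma_k$, independently of the other labels. The later labels of pool 1 also have mean $\gamma_k$. The conditional model therefore has independent noise, with target $+1$ and $a_t=\gamma_k$ outside the fixed points.

In this conditional model $\mathcal L_n=\gamma_k\Phi_n$. Consistency thus gives $\Phi_n\to0$ a.s. in the hybrid. Choose $n_k$ so that $\mathbb P(\Phi_{n_k}>1/4)\le2^{-k}$ there. Then choose $d_k$ so that, with probability at least $1-2^{-k}$, the distinct points among $X_{1:n_k}$ lie in distinct cylinders of depth $d_k$.

*Failure of the rule.* With probability at least $1-2^{1-k}$, the distinct points among $X_{1:n_k}$ are separated at every depth $d_j$, $j\ge k$. For such $\mathbb X$, the conditional law of $Y_{1:n_k}$ is the same in the final model as in the $k$th hybrid.

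The variable $\Phi_{n_k}$ depends only on $\mathbb X$, $Y_{1:n_k}$ and the rule's randomness. So $\mathbb P(\Phi_{n_k}>1/4)\le3\cdot2^{-k}$ in the final model, and a.s. $\Phi_{n_k}\le1/4$ for all large $k$.

Since $\mathbb E\lambda(S)\le1/8$, we have $\lambda(S)\le1/4$ with probability at least $1/2$. As $l\to\infty$, all but a vanishing fraction of the times $t\le m_l$ are fresh and have $a_t\equiv1$. The fraction of these with $X_t\in S$ tends to $\lambda(S)$. Hence, with probability at least $1/2$,
$$\mathcal L_{n_k}\ge1-\Phi_{n_k}-\lambda(S)\ge\tfrac12\qquad\text{for all large }k .$$

By Fubini's theorem, this has positive probability for some fixed pool 1 and fixed sets $S_k$. With these fixed, the process belongs to $\mathcal P_0$ and the labels have independent noise. This is a contradiction. ∎

## 7. Open Problems

We close with the questions that mark the limits of these results.

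- **Open Problem 1.** Which families of stationary ergodic sources admit a Bayes consistent rule that need not be standard? Such a rule may use the order of the data and give up on some finite-state sources.
- **Open Problem 2.** What replaces Condition 2 if the rule need not tolerate contamination?
- **Open Problem 3.** Which processes admit universal self-adaptive classification with independent noise?
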